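# Exact Inference of Hidden Structure in OR Networks with Large Fan-In and Unknown Biases

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A basic question about graphical models is whether the graph joining hidden causes to their effects can be found exactly, and efficiently, by watching the effects alone. Kearns and Mansour [KM98], building on [K94], showed that it can for certain two-layer noisy-OR networks. Their hidden units must all have the same known bias, and their running time is exponential in the fan-in.

We remove both limitations for networks of OR gates whose outputs are individually rare. Suppose that the biases are unknown real numbers, each at least $\beta$, and that each of the $n$ outputs is on with probability at most $c/\log^2(1/\beta)$, for an absolute constant $c$. We recover the hidden structure *exactly* from $\mathrm{poly}(1/\beta)\log n$ draws, in time $\mathrm{poly}(n,1/\beta)$. The graph is otherwise *arbitrary*. Causes may outnumber effects, and their sets of effects may overlap heavily or be nested to any depth. No parameter needs to be random or generic.

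For biases of order $\beta$, this permits fan-in of order $1/(\beta\log^2(1/\beta))$. That is optimal up to the logarithmic factors, since we also show that fan-in $\omega(1/\beta)$ forces a superpolynomial sample.

Later algorithms for noisy-OR networks allow general weights but restrict the graph. They take it to be known [HS13], to contain suitable quartets of outputs [JHS13], or to behave like a random graph [AGMR17]. For OR gates, Nguyen and Zheng [NZ11] recover an arbitrary network in exponential time, and Lin and Xu [LX26] characterize identifiability in Boolean factor models.

For arbitrary graphs and biases, the best bound we can extract from published techniques is quasi-polynomial. One takes logarithms of the probabilities that sets of outputs are all off, and inverts the resulting linear system with the partial identifiers of Wigderson and Yehudayoff [WY12]. Such an inversion is an inclusion-exclusion formula, and no polynomial bound on the coefficients of these formulas is known [G15]. A similar barrier in noisy population recovery was overcome by Lovett and Zhang [LZ15] and De, Saks and Tang [DST16]. We borrow their idea of attenuating the unknowns with an event that depends on many coordinates. Their noise, however, is known and independent across coordinates. Here the noise that hides one cause consists of all the other causes, so it is unknown and can be strongly correlated.

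Our algorithm rests on two ideas:

- A candidate cause can be confused, on average, with very few of the candidates it contains. This lets us attach a *screen* to each candidate so that only polynomially many chains of nested candidates survive. These chains give a well-conditioned linear system.
- The entries of this system can be measured by superimposing a few draws and extrapolating to a moment at which only one cause has occurred.

Our theorem does not contain that of [KM98], which allows frequent outputs and noise on every edge. We handle noisy edges only when the causes can already be told apart by OR outputs. We also leave open the case in which outputs are on with constant probability.

Section 2 describes the model and proves the lower bound. Section 3 introduces an abstraction called *Screened Containment Queries* and shows that these queries determine the network stably. Section 4 answers them from data and assembles the algorithm.

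## 2 Definitions and Preliminaries

A two-layer noisy-OR network has independent hidden inputs $X_1,\ldots,X_m$, with *biases* $p_i=\mathbf{Pr}[X_i=1]$, and observed outputs $Y_1,\ldots,Y_n$. Given the inputs, the outputs are independent, and

$$\mathbf{Pr}[Y_j=0\mid X_1,\ldots,X_m]=\prod_{i=1}^m \eta_{ij}^{X_i}$$

for weights $\eta_{ij}\in[0,1]$. Let $T_i=\{j:\eta_{ij}\ne1\}$ be the set of children of $X_i$.

An output is an *OR gate* if all of its weights are 0 or 1. In an *OR network* every output is an OR gate, and we consider only such networks until Corollary 4.5. We identify a draw with the set of outputs that are on, which is the union of the $T_i$ with $X_i=1$.

The model includes leaks, which are inputs with one child. It also includes OR circuits of any depth whose nodes can fire spontaneously and independently. In that case $T_i$ is the set of observed nodes reachable from node $i$.

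Inputs with the same children form a *basic block* [K94, KM98]. When biases are unknown, a block cannot be distinguished from a single input with a larger bias. We therefore define the *rate* of a nonempty set $T$ of outputs by

$$\lambda(T)=\sum_{i:\,T_i=T}\ln\frac1{1-p_i}.$$

The block with children $T$ is active with probability $1-e^{-\lambda(T)}$. The *structure* of the network is the family $\mathcal T=\{T:\lambda(T)>0\}$, and our goal is to find it exactly.

The *load* of output $j$ is

$$\sum_{T\ni j}\lambda(T)=-\ln\mathbf{Pr}[Y_j=0].$$

We write $L$ for a positive upper bound on all the loads, and $\log$ for the logarithm to base 2. Our restrictions involve one parameter $0<\epsilon\le1/4$, which is given to the learner:

- *Visible* inputs: $p_i\ge4\epsilon$ for every $i$.
- *Rare* outputs: $\mathbf{Pr}[Y_j=1]\le 1/(200\log^2(1/\epsilon))$ for every $j$.

Since $-\ln(1-q)\le q/(1-q)$, rare outputs allow us to take

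$$L=\frac1{192\log^2(1/\epsilon)}.\tag{1}$$

Rare outputs do not imply that causes occur one at a time. A typical draw may have $\Omega(Ln)$ active causes, and a draw with only one may be exponentially unlikely.

Some bound on the load is necessary. The following proposition uses the classical comparison of even and odd subsets.

**Proposition 2.1** *Let $0<\beta\le1/4$ and $C\ge1$. Recovering, with probability $2/3$, the structure of every OR network with all biases equal to $\beta$ and fan-in at most $(C+1)/\beta$ requires $(1/\beta)^{\Omega(C)}$ draws.*

**Proof:** Take $r=\lfloor\log(1/\beta)\rfloor$ outputs. The first network has one input for each nonempty subset of even size, and the second has one for each subset of odd size. In both, give every output $\lceil C/\beta\rceil$ further private inputs. The fan-in is $2^{r-2}+\lceil C/\beta\rceil\le(C+1)/\beta$. Only the first structure contains $\{1,2\}$.

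A proper subset $S$ of the outputs meets equally many even and odd subsets. So the probability that all of $S$ is off is the same in both networks. The probability that all $r$ outputs are off is at most $e^{-Cr}$ in both. By inclusion-exclusion, the two probabilities of any one draw differ by at most $e^{-Cr}$. The total variation distance is thus at most $(2e^{-C})^r$, and distinguishing the networks takes $\Omega((e^C/2)^r)$ draws. □

Besides Hoeffding's inequality, we use *Harris's inequality* [H60]: if $E$ and $F$ are decreasing events determined by finitely many independent bits, then $\mathbf{Pr}[E\cap F]\ge\mathbf{Pr}[E]\,\mathbf{Pr}[F]$.

## 3 Screened Containment Queries

Suppose we hold a family $\mathcal C$ of at most $K$ nonempty sets of outputs, where $K\ge2$, and wish to find their rates. We call these sets *candidates*. If we knew the total rate of the sets containing each candidate, we could subtract from the top down. But errors would then travel along every chain of nested candidates, and there may be exponentially many chains. The queries of this section eliminate almost all of them.

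Fix an integer $t\ge1$, and let the *background* $Z$ be the union of $t$ independent draws from the network. Each output belongs to $Z$ with probability at most $tL$. Throughout this section we assume

$$tL\log K\le\frac1{32}.\tag{2}$$

A *screen* is a family $D$ of sets of outputs that is closed under taking subsets. For any fixed set $y$, the event $y\cup Z\in D$ is decreasing in the inputs that generated $Z$.

A *Screened Containment Query (SCQ)* consists of a nonempty set $y$ and a screen $D$. Its value is

$$Q(y,D)=\sum_{T\supseteq y}\lambda(T)\,\mathbf{Pr}[T\cup Z\in D].\tag{3}$$

Thus containment of $y$ is tested exactly, while the screen sees the cause only against the background. We will construct at most $2K^2$ queries that determine the rates stably.

### 3.1 Names and Confusion

The algorithms of [K94, KM98] give each basic block a short name. We need a logarithmic version of this idea, due to Wigderson and Yehudayoff.

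**Lemma 3.1** *([WY12]) In polynomial time one can assign to each candidate $y$ a set $N(y)$ of at most $\log K$ outputs, so that any two distinct candidates $y,y'$ differ on some output in $N(y)\cup N(y')$.*

**Proof:** Choose an output on which the candidates disagree, and keep the smaller of the two resulting classes. After at most $\log K$ repetitions, one candidate $y$ remains. Let $N(y)$ consist of the chosen outputs. Every other candidate differs from $y$ on $N(y)$. Remove $y$ from the family and start again with the remaining candidates. □

For candidates $y\subseteq x$, define the *confusion*

$$\Phi(y,x)=\mathbf{Pr}[\,x\subseteq y\cup Z\ \text{ and }\ Z\cap N(y)=\emptyset\,].$$

This is the probability that the background completes $y$ to $x$ without touching the name of $y$. For a fixed $y$, the sum of $\Phi(y,x)$ over $x$ can be large. The sum in the other direction is always small, however the background is correlated.

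**Lemma 3.2** *For every candidate $x$, we have $\sum_{y\subsetneq x}\Phi(y,x)\le1/32$.*

**Proof:** We claim that the events defining $\Phi(y,x)$ are disjoint as $y$ ranges over the candidates contained in $x$, including $x$ itself. If the events for $y$ and $y'$ both occur, then

$$y\setminus Z=x\setminus Z=y'\setminus Z.$$

Both names avoid $Z$, so $y$ and $y'$ agree on $N(y)\cup N(y')$. Hence $y=y'$, proving the claim. It follows that

$$\sum_{y\subsetneq x}\Phi(y,x)\le1-\Phi(x,x)=\mathbf{Pr}[Z\cap N(x)\ne\emptyset]\le tL\log K.$$

Now apply (2). □

### 3.2 Screens and Admissible Chains

The learner will know the confusions only approximately. So suppose that, for all candidates $y\subsetneq x$, we have numbers $\phi(y,x)$ satisfying

$$\Phi(y,x)\le\phi(y,x)\le\Phi(y,x)+\frac1{32K}.\tag{4}$$

Working from larger candidates to smaller ones, define the *budget*

$$B(y)=1+8\sum_{x\supsetneq y}\phi(y,x)B(x).$$

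Then define

$$D_y=\Big\{W:\ \sum_{x\in\mathcal C:\ y\subsetneq x\subseteq W}B(x)\le\frac{B(y)-1}2\Big\}.$$

This is a screen. It rejects a set $W$ that contains too many candidates above $y$, where each is counted according to its own budget.

**Lemma 3.3** *The budgets sum to at most $2K$. Moreover, $\mathbf{Pr}[y\cup Z\in D_y]\ge1/2$ for every candidate $y$.*

**Proof:** By Lemma 3.2 and (4), $\sum_{y\subsetneq x}\phi(y,x)\le1/16$ for every $x$. Summing the definition of the budgets gives

$$\sum_yB(y)\le K+\frac12\sum_xB(x),$$

which proves the first statement.

For the second, let $V$ equal $\sum_{x:\,y\subsetneq x\subseteq y\cup Z}B(x)$ when $Z$ avoids $N(y)$, and 0 otherwise. Then

$$\mathbf E[V]=\sum_{x\supsetneq y}\Phi(y,x)B(x)\le\frac{B(y)-1}8.$$

By Markov's inequality, $V>(B(y)-1)/2$ with probability at most $1/4$. (If $B(y)=1$, then $V=0$ almost surely.) Also, $Z$ meets $N(y)$ with probability at most $1/32$. Outside these two events, $y\cup Z\in D_y$. □

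A *chain* of length $r\ge0$ is a sequence $\pi=(y_0,\ldots,y_r)$ of candidates with $y_0\subsetneq\cdots\subsetneq y_r$. We write $|\pi|=r$. The chain is *admissible* if

$$y_r\in D_{y_0}\cap\cdots\cap D_{y_{r-1}}.$$

An empty intersection imposes no condition, so every chain of length 0 is admissible. Since screens are closed under subsets, every initial segment of an admissible chain is admissible.

**Lemma 3.4** *The sum of $2^{|\pi|}$ over all admissible chains is at most $2K^2$. The admissible chains can be listed in polynomial time.*

**Proof:** For a candidate $y$ and a set $W\supseteq y$, let $F(y,W)$ be the sum of $2^r$ over all chains $y=y_0\subsetneq\cdots\subsetneq y_r\subseteq W$ such that $W\in D_{y_0}\cap\cdots\cap D_{y_{r-1}}$. We show that $F(y,W)\le B(y)$, by induction from larger candidates to smaller ones.

If $W\notin D_y$, only the chain of length 0 is counted, and $F(y,W)=1\le B(y)$. If $W\in D_y$, then

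$$F(y,W)=1+2\sum_{y\subsetneq x\subseteq W}F(x,W)\le1+2\sum_{y\subsetneq x\subseteq W}B(x)\le B(y).$$

An admissible chain from $y$ to $x$ is counted in $F(y,x)$. The sum in the lemma is therefore at most $K\sum_yB(y)\le2K^2$. To list the admissible chains, start with those of length 0 and repeatedly test all extensions by one candidate. □

### 3.3 A Stable System of SCQ's

With each admissible chain $\pi=(y_0,\ldots,y_r)$ we associate the query $(y_r,D_\pi)$, where

$$D_\pi=D_{y_0}\cap\cdots\cap D_{y_r}.$$

The coefficient of the candidate $x$ in this query is

$$A_\pi(x)=\begin{cases}\mathbf{Pr}[x\cup Z\in D_\pi]&\text{if }x\supseteq y_r,\\0&\text{otherwise.}\end{cases}$$

For $\nu:\mathcal C\to\mathbb R$, write $A_\pi\nu=\sum_xA_\pi(x)\nu(x)$. The next theorem says that no substantial change in the rates can escape all of these queries.

**Theorem 3.5** *Assume (2) and (4). For every $\nu:\mathcal C\to\mathbb R$,*

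$$\sum_{x\in\mathcal C}|\nu(x)|\le4K^2\max_{\pi\text{ admissible}}|A_\pi\nu|.$$

**Proof:** Let $\Delta$ denote the maximum. For any chain $\pi=(y_0,\ldots,y_r)$, put

$$a_\pi=|\nu(y_r)|\;\mathbf{Pr}[\,y_r\cup Z\in D_{y_0}\cap\cdots\cap D_{y_{r-1}}\,].$$

If $r=0$, this is $|\nu(y_0)|$. If $\pi$ is not admissible, it is 0, because a screen that rejects $y_r$ also rejects $y_r\cup Z$.

Let $\pi$ be admissible. By Harris's inequality and Lemma 3.3, adding the screen $D_{y_r}$ reduces the probability in $a_\pi$ by at most a factor of 2. Hence

$$a_\pi\le2|\nu(y_r)|A_\pi(y_r).$$

The triangle inequality, applied to $A_\pi\nu$, gives

$$|\nu(y_r)|A_\pi(y_r)\le\Delta+\sum_{x\supsetneq y_r}|\nu(x)|A_\pi(x).$$

The term for $x$ on the right is exactly $a_{\pi x}$, where $\pi x$ is the chain $\pi$ extended by $x$. Therefore

$$a_\pi\le2\Delta+2\sum_{x:\ \pi x\text{ admissible}}a_{\pi x}.$$

Multiply by $2^{|\pi|}$ and sum over all admissible chains. Each admissible chain of positive length extends exactly one admissible chain, so its term appears on both sides with the same coefficient. Cancelling these terms leaves

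$$\sum_{y\in\mathcal C}|\nu(y)|\le2\Delta\sum_{\pi\text{ admissible}}2^{|\pi|}.$$

Lemma 3.4 finishes the proof. □

## 4 Implementing SCQ's from Data

The value of an SCQ refers to a single cause that contains $y$, whereas a draw may contain $y$ because several causes together cover it. We separate these possibilities by letting causes arrive in continuous time. Single causes then account for the derivative at time 0, and the data supply the values at integer times. Complex analysis was used for a related inversion by Moitra and Saks [MS13]. The point here is that our bound depends neither on the size of $y$ nor on the screen.

### 4.1 Extrapolating to a Single Cause

Give the sets $T\in\mathcal T$ independent exponential arrival times with rates $\lambda(T)$. Let $Z_a$ be the union of the sets that have arrived by time $a$.

If $Y^1,\ldots,Y^t$ are independent draws, the first draw in which block $T$ is active is distributed as its arrival time rounded up. So the partial unions $Y^1\cup\cdots\cup Y^a$, for $a=1,\ldots,t$, have the same joint distribution as $Z_1,\ldots,Z_t$. In particular, $Z_t$ is distributed as the background $Z$.

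For a query $(y,D)$ and $0\le a\le t$, define

$$h(a)=\mathbf{Pr}[\,y\subseteq Z_a\ \text{ and }\ Z_t\in D\,].$$

Note that the screen is always applied at time $t$.

**Lemma 4.1** *The function $h$ extends to an entire function $\sum_{s\ge1}h_sa^s$, with $h_1=Q(y,D)$ and $|h_s|\le(3L)^s$ for every $s$.*

**Proof:** Since $y$ is nonempty, $h(0)=0$. As $a\to0$, the probability of two or more arrivals by time $a$ is $O(a^2)$. Thus

$$h(a)=a\sum_{T\supseteq y}\lambda(T)\,\mathbf{Pr}[T\cup Z_t\in D]+O(a^2),$$

which identifies the derivative at 0.

Call $T$ *early* if it arrives by time $a$, *late* if it arrives in $(a,t]$, and *absent* otherwise. These three statuses have probabilities

$$e_T=1-e^{-a\lambda(T)},\qquad l_T=e^{-a\lambda(T)}-e^{-t\lambda(T)},\qquad b_T=e^{-t\lambda(T)}.$$

We decide whether $y\subseteq Z_a$ by the following exploration. If the early sets revealed so far cover $y$, stop with success. Otherwise take the smallest uncovered $j\in y$, and reveal the statuses of all unrevealed sets containing $j$. If none is early, stop with failure. If some set is early, begin another round. The exploration succeeds exactly when $y\subseteq Z_a$.

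The probability $w_\omega(a)$ of a transcript $\omega$ is the product of the probabilities of its revealed statuses. Given $\omega$, the set $Z_t$ is the union of the revealed sets that are not absent and the unrevealed sets that arrive by time $t$. The unrevealed arrival times keep their original distribution. Hence $c_\omega=\mathbf{Pr}[Z_t\in D\mid\omega]$ does not depend on $a$, and

$$h(a)=\sum_{\omega\text{ successful}}c_\omega w_\omega(a),\qquad 0\le c_\omega\le1.$$

This finite sum defines an entire function.

Now let $a$ be complex, with $|a|\le R=1/(3L)$. Then $|e_T|\le e^{R\lambda(T)}-1$. Since $l_T=(1-b_T)-e_T$, we also have

$$|l_T|+b_T\le1+|e_T|\le e^{R\lambda(T)}.$$

The sets revealed in one round share an output, so their rates sum to at most $L$. Consider the outcomes of that round in which at least one set is early. The absolute values of their weights sum to at most

$$\prod_T\big(2e^{R\lambda(T)}-1\big)-\prod_Te^{R\lambda(T)}\le e^{2RL}-1=e^{2/3}-1<1,$$

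where we used $2u-1\le u^2$. Induction from the leaves of the exploration tree now gives $\sum_{\omega\text{ successful}}|w_\omega(a)|\le1$. So $|h(a)|\le1$ on the disc of radius $R$, and Cauchy's estimate gives $|h_s|\le R^{-s}$. □

From $t$ draws we can compute the statistic

$$G=\mathbf 1[Z_t\in D]\;\sum_{a=1}^t\frac{(-1)^{a-1}}a\binom ta\,\mathbf 1[y\subseteq Z_a].$$

**Lemma 4.2** *If $3tL\le1/4$, then $|G|\le2^t$ and $|\mathbf E[G]-Q(y,D)|\le2^{-t-1}$.*

**Proof:** The absolute values of the coefficients in $G$ sum to at most $2^t$. Let $f(a)=\sum_{s=1}^th_sa^s$. The polynomial $f(a)/a$ has degree less than $t$, so its $t$-th finite difference vanishes. Its value at 0 is $h_1$, and therefore

$$h_1=\sum_{a=1}^t\frac{(-1)^{a-1}}a\binom taf(a).$$

Replacing $f$ by $h$ on the right gives $\mathbf E[G]$. For $1\le a\le t$, Lemma 4.1 gives $|h(a)-f(a)|\le\sum_{s>t}4^{-s}=4^{-t}/3$. The total error is at most $2^t4^{-t}/3\le2^{-t-1}$. □

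### 4.2 Rates from SCQ's

We can now estimate the rates of all the causes of one output, provided we have a short list that includes them. This step needs no lower bound on the biases.

**Theorem 4.3** *Consider an OR network with rare outputs, and fix an output $j$. Suppose we are given a family $\mathcal C$ of at most $1/\epsilon$ sets, all containing $j$, that includes every $T\in\mathcal T$ containing $j$. Then, with probability at least $1-\delta$, we can compute $\mu:\mathcal C\to[0,1]$ such that*

$$\sum_{x\in\mathcal C}|\mu(x)-\lambda(x)|\le\epsilon.$$

*This takes $O\big(\epsilon^{-12}\log(1/\epsilon)\log(1/(\epsilon\delta))\big)$ draws and time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** Set

$$K=\lfloor1/\epsilon\rfloor,\qquad\tau=\epsilon^3/16,\qquad t=\lceil\log(1/\tau)\rceil\le6\log(1/\epsilon).$$

By (1), both (2) and the hypothesis of Lemma 4.2 hold.

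First compute the names. By sampling the background, estimate every $\Phi(y,x)$ to within $1/(64K)$, and add $1/(64K)$ to each estimate. This gives numbers satisfying (4). Compute the budgets and list the admissible chains. Membership in each screen $D_\pi$ can then be tested in polynomial time.

Next, using fresh draws, obtain estimates $\hat A_\pi(x)$ and $\hat Q_\pi$ of $A_\pi(x)$ and $Q(y_r,D_\pi)$, each to within $\tau$. The former are probabilities that we can sample directly. For the latter we average the statistic $G$, whose bias is at most $\tau/2$ and whose absolute value is at most $2/\tau$. There are $O(K^3)$ quantities to estimate in the two stages. By Hoeffding's inequality, $O(t\tau^{-4}\log(K/\delta))$ draws make all the estimates accurate with probability at least $1-\delta$. Assume that they are.

Finally, use linear programming to minimize

$$\max_\pi|\hat A_\pi\mu-\hat Q_\pi|$$

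over all $\mu\ge0$ with $\sum_x\mu(x)\le1$.

Any $T\in\mathcal T$ that contains a candidate also contains $j$, and so is itself a candidate. Thus $Q(y_r,D_\pi)=A_\pi\lambda$. The true rates on $\mathcal C$ sum to at most $L\le1$, so they are feasible, and their objective value is at most $2\tau$. The minimizer therefore satisfies

$$|A_\pi(\mu-\lambda)|\le|A_\pi\mu-\hat A_\pi\mu|+|\hat A_\pi\mu-\hat Q_\pi|+|\hat Q_\pi-A_\pi\lambda|\le4\tau$$

for every admissible $\pi$. By Theorem 3.5, its total error is at most $16K^2\tau\le\epsilon$. □

### 4.3 Putting the Pieces Together

It remains to supply the candidates. Following [K94, KM98], and the extend-and-prune method of [DRWY12], we add outputs one at a time:

- Each known set of children gives two candidates, one with the new output and one without it.
- The rates of the candidates are estimated through their admissible chains. (Theorems 3.5 and 4.3)
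- Candidates with small estimated rates are discarded. Only the exact list of sets passes to the next step, so numerical errors do not accumulate.

This gives our main result.

**Theorem 4.4** *There is an algorithm with the following guarantee. Let $0<\epsilon\le1/4$ and $0<\delta<1$. Consider any OR network with $n$ outputs in which every bias is at least $4\epsilon$ and every output is on with probability at most $1/(200\log^2(1/\epsilon))$. Given $\epsilon$, $\delta$ and*

$$O\Big(\epsilon^{-12}\log\frac1\epsilon\,\log\frac n{\epsilon\delta}\Big)$$

*independent draws, the algorithm returns, with probability at least $1-\delta$, the exact structure $\mathcal T$ and every rate to within $\epsilon$. Its running time is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** Fix an output $j$. List the outputs with $j$ first, and let $U_s$ consist of the first $s$. Restricting the draws to $U_s$ gives draws from an OR network that again has visible inputs and rare outputs. The members of its structure that contain $j$ form the family

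$$\mathcal T_{j,s}=\{T\cap U_s:\ T\in\mathcal T,\ j\in T\}.$$

In the restricted network, each of them has rate at least $4\epsilon$, and their rates sum to at most $L\le1$. So $|\mathcal T_{j,s}|\le1/(4\epsilon)$.

For $s=1$, use the single candidate $\{j\}$. Given $\mathcal T_{j,s}$ and the next output $u$, use the candidates $x$ and $x\cup\{u\}$ for all $x\in\mathcal T_{j,s}$. There are at most $1/(2\epsilon)$ of these, and they include $\mathcal T_{j,s+1}$. At each step, apply Theorem 4.3 to the restricted network with failure probability $\delta/n^2$, and keep the candidates whose estimates are at least $2\epsilon$. True members have estimates at least $3\epsilon$, and the others have estimates at most $\epsilon$. So a successful call returns exactly the next family.

At $s=n$ we have all members of $\mathcal T$ that contain $j$, with their rates to within $\epsilon$. Doing this for every $j$ gives $\mathcal T$.

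All the calls can share one sample. Indeed, until the first failure, the candidates supplied to each call are determined by the network alone. A failure of the algorithm therefore implies a failure in one of at most $n^2$ calls that are fixed in advance, and this has probability at most $\delta$. □

Once the causes are known, further outputs with arbitrary noisy-OR weights can be attached to them. No cause needs a private child for this, and the further outputs need not be rare.

**Corollary 4.5** *Let $0<\alpha,\beta\le1$ and $\epsilon=\alpha\beta/12$. Consider a noisy-OR network with a known set $U$ of OR outputs, each on with probability at most $1/(200\log^2(1/\epsilon))$. Let $I$ be the set of inputs with a child in $U$. Suppose that these inputs have biases at least $\beta$ and distinct sets $T_i\cap U$, and that every output outside $U$ is off with probability at least $\epsilon$. Then, with probability at least $1-\delta$, we can recover the sets $T_i\cap U$ exactly, and every weight $\eta_{ij}$ with $i\in I$ to within $\alpha$. The time and sample size are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

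**Proof:** Apply Theorem 4.4 to the outputs in $U$. This finds the sets $T_i\cap U$ and estimates their rates $\lambda_i$. The odds of input $i$ are $o_i=p_i/(1-p_i)=e^{\lambda_i}-1\ge\beta$.

Fix $j\notin U$. Conditioned on $Y_j=0$, the inputs remain independent, and their odds become $o_i'=\eta_{ij}o_i$. The outputs in $U$ therefore still form an OR network with rare outputs, whose structure is contained in the one we have found. Rejection sampling supplies draws from it at an expected cost of at most $1/\epsilon$ each. Theorem 4.3, applied once for each output in $U$, estimates its rates to within $\epsilon$.

All rates and estimates lie in $[0,1]$, so the resulting estimates $\hat o_i$ and $\hat o_i'$ have errors at most $3\epsilon$. Hence

$$\Big|\frac{\hat o_i'}{\hat o_i}-\eta_{ij}\Big|\le\frac{6\epsilon}{\beta-3\epsilon}\le\alpha.$$

Dividing the failure probability among the $O(n^2)$ calls completes the proof. □

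## References

[AGMR17] S. Arora, R. Ge, T. Ma and A. Risteski. Provable learning of noisy-or networks. *STOC*, 2017.

[DRWY12] Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. *ITCS*, 2012.

[DST16] A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. *FOCS*, 2016.

[G15] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová and M. Tancer. Simplifying inclusion-exclusion formulas. *Combinatorics, Probability and Computing* 24, 2015.

[H60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

[HS13] Y. Halpern and D. Sontag. Unsupervised learning of noisy-or Bayesian networks. *UAI*, 2013.

[JHS13] Y. Jernite, Y. Halpern and D. Sontag. Discovering hidden variables in noisy-or networks using quartet tests. *NIPS*, 2013.

[K94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

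[KM98] M. Kearns and Y. Mansour. Exact inference of hidden structure from sample data in noisy-OR networks. *UAI*, 1998. arXiv:1301.7391.

[LX26] M. Lin and G. Xu. Characterizing identifiability in Boolean factor models. arXiv:2610.02682, 2026.

[LZ15] S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami-Beckner inequality for sparse functions. *STOC*, 2015.

[MS13] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[NZ11] H. Nguyen and R. Zheng. Binary independent component analysis with OR mixtures. *IEEE Transactions on Signal Processing* 59, 2011.

[WY12] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.
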